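# An Asymptotically Sharp Bound for Fastest Distributed Consensus on the Fusion of Two Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal weights for distributed averaging are known explicitly when two symmetric stars share their center. We ask how slow the fusion of two arbitrary connected networks at one node can be, given only the sizes and optimal rates of the parts. The weights are symmetric and fixed in time. Consensus time is measured by $\kappa=(1+s)/(1-s)$, where $s$ is the optimal second largest eigenvalue modulus. We prove that parts with $N_1,N_2$ nodes and times $\kappa_1,\kappa_2$ give a fusion with

$$\kappa\le\kappa_1+\kappa_2+\pi\,\frac{N_1N_2}{N_1+N_2}\left(\sqrt{\kappa_1+8}+\sqrt{\kappa_2+8}\right).$$

No assumption is made on the degrees or on the shared node, and lollipop networks show that $\pi$ cannot be replaced by a smaller constant. The proof decomposes the dual semidefinite program along the bridges of each network. It also gives bounds for stars with arbitrary branches and for the response to a disturbance at one node.

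**Keywords:** Fastest distributed consensus, Fusion of networks, Second largest eigenvalue modulus, Semidefinite programming, Graph realization.

## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. Xiao and Boyd [1] showed that the best symmetric weights solve a semidefinite program, the Fastest Distributed Consensus (FDC) problem.

Explicit solutions exist for several structured families. Jafarizadeh [2] treated the Two Fused Star (TFS) network, which consists of two symmetric stars with a common center. Jafarizadeh and Jamalipour treated cored stars [3], several special types of branch, including lollipops [4], and stars with many branch lengths [5].

Less is known when the fused parts are arbitrary. Moghadam and Kandel [6] bound from above the Fiedler eigenvalue of two glued graphs with unit weights. Their bounds limit how fast a glued network can be, but they do not guarantee any rate. The closest guarantee that we know concerns a different quantity. Oliveira and Peres [7] proved that lazy random walk on a connected graph with $N$ nodes and relaxation time $t_{\rm rel}$ has hitting times at most $20(d_{\rm avg}/d_{\min})N\sqrt{t_{\rm rel}+1}$, which is sharp up to a constant factor.

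This paper asks how much speed can be lost when two networks are fused and the weights are optimized again. As in [7], the answer involves a size multiplied by the square root of a time. For optimal weights, however, the degrees disappear from the bound, and we determine the best constant, which is $\pi$. This gives the worst case asymptotically whenever the consensus times of the parts are large and both sizes are much larger than the square roots of these times. Optimizing again is essential: rescaling the old weights can give a time proportional to the size multiplied by the full time of a part.

Section II fixes the notation and recalls the dual problem. Section III contains the bounds and their proofs. Section IV gives the extremal examples and numerical values, and Section V lists what remains open. Two elementary inequalities are proved in the appendices.

## II. PRELIMINARIES

This section collects what we need about averaging, graph decompositions and duality.

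*A. Distributed Consensus*

A *network* is a finite connected simple graph $G$ with $N$ nodes. Real edge weights $w_{ij}$ define the iteration

$$\xi(t+1)=W\xi(t),\qquad W=I-L,\qquad L=\sum_{\{i,j\}\in\mathcal E}w_{ij}(e_i-e_j)(e_i-e_j)^T. \tag{1}$$

The *Second Largest Eigenvalue Modulus* (*SLEM*) of $W$ is its norm on $\mathbf 1^\perp$. Let $s(G)$ be the minimum of the SLEM over all weights, and define the *consensus time*

$$\kappa(G)=\frac{1+s(G)}{1-s(G)}. \tag{2}$$

By rescaling the weights, $\kappa(G)$ is also the least $K$ for which some $L$ satisfies $I\preceq L\preceq KI$ on $\mathbf 1^\perp$. When $\kappa$ is large, the optimal iteration reduces the error by a factor of $\mathrm e$ in about $\kappa/2$ steps. For a single node we put $\kappa=1$.

*B. Fusion, Bridges and Blocks*

The *fusion* $G_1\vee G_2$ of two disjoint networks identifies a chosen node of $G_1$ with a chosen node of $G_2$. The *linked network* $G_1\sim G_2$ joins the two chosen nodes by a new edge.

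A *bridge* is an edge whose removal disconnects the network. A single node counts as bridgeless. In any other bridgeless network, every block is 2-connected and has at least three nodes. Any two nodes of such a block are joined within it by two internally disjoint paths.

*C. Semidefinite Programming (SDP) and Realizations*

We use the standard theorem of alternatives [8, Section 5.9]. If no matrix of the symmetric family $F_0+\sum_k w_kF_k$ is positive definite, then some nonzero $P\succeq0$ satisfies $Tr[PF_0]\le0$ and $Tr[PF_k]=0$ for all $k\ge1$.

Following the geometric reading of dual variables in [9, 10], we call $(x,y)$ a *realization* of $G$ if $x_i,y_i$ are Euclidean vectors with

$$|x_i-x_j|=|y_i-y_j|\quad\text{for every edge }\{i,j\}. \tag{3}$$

We write

$$\bar x=\frac1N\sum_ix_i,\qquad X=\sum_i|x_i-\bar x|^2,\qquad r_i=|y_i|,\qquad Y=\sum_ir_i^2.$$

Every edge satisfies $|x_i-x_j|\le r_i+r_j$. In particular, $Y=0$ forces $x$ to be constant. Condition (3) is preserved by rigid motions of $x$, by orthogonal maps of $y$, and by a common scaling of both.

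*Lemma 1* (*Duality*):

Every realization satisfies $X\le\kappa(G)Y$. If $N\ge2$, no smaller constant has this property.

*Proof.* If $I\preceq L\preceq\kappa I$ on $\mathbf 1^\perp$, then

$$X\le\sum w_{ij}|x_i-x_j|^2=\sum w_{ij}|y_i-y_j|^2\le\kappa Y.$$

Now let $0<K<\kappa(G)$. Apply the theorem of alternatives to the direct sum of $L-I$ on $\mathbf 1^\perp$ and $KI-L$ on $\mathbf R^N$. The Gram vectors of $P$ form a nonzero realization with $\bar x=0$ and $X\ge KY$. Such a realization has $Y>0$. ∎

*Lemma 2* (*Monotonicity*):

We have $\kappa(G_1\vee G_2)\ge\kappa(G_1)$. In particular, neither side of a bridge has a larger consensus time than the whole network.

*Proof.* Take a realization of $G_1$, and let $v$ be the shared node. Give all other nodes of $G_2$ the vector $y=0$ and a common vector $x$ at distance $r_v$ from $x_v$. This realization of the fusion has the same $Y$ and no smaller $X$, so Lemma 1 applies. ∎

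## III. FUSION OF TWO ARBITRARY NETWORKS

We first reduce the fusion problem to an inequality for one network with a marked node. We then prove that inequality by induction over the bridges.

*A. The Fusion Bound*

Let $G_i$ have $N_i$ nodes and consensus time $\kappa_i$, and put

$$\nu=\frac{N_1N_2}{N_1+N_2},\qquad R_i=\pi\sqrt{\kappa_i+8}.$$

*Theorem 1*:

For all networks $G_1,G_2$ and all choices of the two nodes,

$$\kappa(G_1\vee G_2)\le\kappa_1+\kappa_2+\nu(R_1+R_2), \tag{4-a}$$

$$\kappa(G_1\sim G_2)\le\max(\kappa_1,\kappa_2)+\nu(R_1+R_2). \tag{4-b}$$

Moreover, let $K_1,K_2\ge1$, and suppose that $K_1+K_2\to\infty$ and $\min(N_1,N_2)/\sqrt{K_1+K_2}\to\infty$. For either operation, the largest consensus time that can result from parts with $N_i$ nodes and $\kappa_i\le K_i$ is

$$(\pi+o(1))\,\nu\left(\sqrt{K_1}+\sqrt{K_2}\right). \tag{5}$$

The upper bounds follow from the next result.

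*Theorem 2*:

Let $v$ be any node of a network $G$, and let $R=\pi\sqrt{\kappa(G)+8}$. Every realization satisfies

$$|x_v-\bar x|^2\le R\left(Y-r_v^2/2\right), \tag{6-a}$$

$$\left(|x_v-\bar x|+r_v\right)^2\le RY. \tag{6-b}$$

*Proof of (4) from Theorem 2.* Take a realization of the combined network, and let $\bar x_i,X_i,Y_i$ refer to its restriction to $G_i$. Counting a shared node twice cannot decrease $X$. Hence, for both operations,

$$X\le X_1+X_2+\nu|\bar x_1-\bar x_2|^2.$$

For the fusion at $v$ we have $Y=(Y_1-r_v^2/2)+(Y_2-r_v^2/2)$. By (6-a) and the Cauchy–Schwarz inequality, $|\bar x_1-\bar x_2|^2\le(R_1+R_2)Y$. Also $X_i\le\kappa_iY_i\le\kappa_iY$.

For a link $\{u,v\}$ we have $Y=Y_1+Y_2$ and $|x_u-x_v|\le r_u+r_v$. Then (6-b) gives the same bound on $|\bar x_1-\bar x_2|^2$, and $X_1+X_2\le\max(\kappa_1,\kappa_2)Y$.

Lemma 1 now gives (4). ∎

In the regime of (5), the additive terms in (4) are negligible because $\nu\ge\min(N_1,N_2)/2$. The matching lower bound is proved in Section IV.

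The idea behind Theorem 2 is as follows. Along a long path, the classical inequality $u(0)^2\le2\|u\|_2\|u'\|_2$ leads to the constant $4$. To reach $\pi$, one would like to bend the realization into a sine profile. In a general graph, (3) prevents such bending, but the pieces between bridges can still be scaled independently. A bridgeless piece has roughly twice as many nodes as a path of the same resistance. This compensates for its rigidity, since $2>(4/\pi)^2$.

*B. Decomposition of a Network along its Bridges*

Fix $K>\kappa(G)$. Call $p=|x_v-\bar x|+r_v$ the *reach* of a realization, and define

$$\ell(G,v)=\max\frac{p^2}{4Y},\qquad\rho(G,v)=\max\frac{p^2}{KY-X}, \tag{7}$$

where the maxima are over realizations with $Y>0$. Both numbers are positive. These maxima, and those in (9) below, are attained by compactness, since we may fix the dimension and normalize $Y=1$, $\bar x=0$.

Let $C$ be the component containing $v$ after all bridges are deleted. It is bridgeless. The bridges leaving $C$ are $\{u_j,v_j\}$, where the nodes $u_j\in C$ need not be distinct. Let $H_j$ be the network beyond the $j$-th bridge, and put

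$$f_j=\frac{|H_j|}{N},\qquad\ell_j=\ell(H_j,v_j),\qquad\rho_j=\rho(H_j,v_j),\qquad\ell_*=\sum_jf_j^2\ell_j,\qquad\rho_*=\sum_jf_j^2\rho_j.$$

By Lemma 2, $\kappa(H_j)<K$, so $\rho_j$ is defined.

Given a realization of $C$ and a unit vector $e$, put $t_i=\langle x_i,e\rangle$ and $Y_C=\sum_{i\in C}r_i^2$. Define

$$b_0=\frac1N\sum_{i\in C}t_i+\sum_jf_j(t_{u_j}-r_{u_j}),\qquad\delta=t_v-b_0. \tag{8}$$

Since $b_0$ is a weighted average, $\delta$ is invariant under translations, and $\min_{i\in C}(t_i-r_i)\le b_0$. Maximizing over realizations of $C$ with $Y_C>0$ and over $e$, define

$$\ell_0=\max\frac{(\delta+r_v)_+^2}{4Y_C}>0,\qquad\ell_0'=\max\frac{\delta_+^2}{4Y_C-2r_v^2}. \tag{9}$$

*Restricting a realization.* Take a realization of $G$, and choose $e$ in the direction of $x_v-\bar x$. Let $\bar x_j,p_j,Y_j$ refer to $(H_j,v_j)$. Since $|x_{u_j}-\bar x_j|\le r_{u_j}+p_j$, we have

$$|x_v-\bar x|\le\delta+\sum_jf_jp_j,\qquad p_j\le2\sqrt{\ell_jY_j}.$$

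The Cauchy–Schwarz inequality then gives

$$|x_v-\bar x|^2\le4(\ell_0'+\ell_*)(Y-r_v^2/2), \tag{10-a}$$

$$\ell(G,v)\le\ell_0+\ell_*. \tag{10-b}$$

*Extending a realization.* Conversely, take a realization of $C$, a unit vector $e$ and a number $b\ge0$, with $b=0$ if $C=G$. On each $H_j$ take a realization attaining $\rho_j$, scaled to have reach $p_j=bf_j\rho_j/\rho_*$. Turn its $y$-vectors so that $y_{v_j}$ is opposite to $y_{u_j}$. Move its $x$-vectors rigidly so that

$$x_{v_j}=x_{u_j}-(r_{u_j}+r_{v_j})e,\qquad\bar x_j=x_{u_j}-(r_{u_j}+p_j)e.$$

This is a realization of $G$ with $\langle\bar x,e\rangle=b_0-\sum_jf_jp_j=b_0-b$. Translate it so that $\bar x=0$. Then $X\ge\sum_{i\in C}t_i^2+\sum_jX_j$ and $KY_j-X_j=p_j^2/\rho_j$. Therefore

$$t_v=b+\delta,\qquad\min_{i\in C}(t_i-r_i)\le b,\qquad KY-X\le KY_C-\sum_{i\in C}t_i^2+\frac{b^2}{\rho_*}. \tag{11}$$

The last term is read as zero if $C=G$.

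*C. Determination of the Constant by Induction*

Put

$$\zeta=\frac1{\sqrt{K+8}},\qquad\omega=2\zeta,\qquad A=2\tan\zeta.$$

The following estimate for a single piece is proved in Appendix B.

*Lemma 3*:

Let $K\ge1$, and let $C$ be a bridgeless network with a node $v$. Let real numbers $t_i$ and $r_i\ge0$ satisfy $|t_i-t_j|\le r_i+r_j$ on every edge, and put $Y_C=\sum r_i^2$. Let $\lambda>0$, $\beta\ge0$ and $\alpha=\beta+\omega\lambda\le\pi/2$. Put $a=\sin\alpha$ and $b=\sin\beta$. Suppose that $\min_i(t_i-r_i)\le b$ and that one of the following holds:

(i) $t_v+r_v=a$ and $4Y_C\le(a-b)^2/\lambda$;

(ii) $t_v=a$, $\;4Y_C-2r_v^2\le(a-b)^2/\lambda$, $\;\lambda\ge2$ and $\alpha=\pi/2$.

Then

$$KY_C-\sum_{i\in C}t_i^2\le\frac{\sin\alpha\cos\alpha-\sin\beta\cos\beta}{A}. \tag{12}$$

*Proof of Theorem 2.* We show by induction on $N$ that every $(G,v)$ with $\kappa(G)<K$ satisfies

$$\omega\,\ell(G,v)<\frac\pi2,\qquad\rho(G,v)\ge A\tan\big(\omega\,\ell(G,v)\big). \tag{13}$$

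The angle $\omega\ell$ plays the role of the Prüfer angle in Sturm's comparison theory. The argument includes the case $C=G$, so no separate base case is needed.

Put $\beta=\omega\ell_*$ and $b=\sin\beta$. The networks $H_j$ satisfy (13), the tangent is convex on $[0,\pi/2)$, and $\sum_jf_j^2\le1$. Hence $\beta<\pi/2$ and $\rho_*\ge A\tan\beta$. It follows that

$$\frac{b^2}{\rho_*}\le\frac{\sin\beta\cos\beta}{A}. \tag{14}$$

Let $\lambda=\min\{\ell_0,(\pi/2-\beta)/\omega\}$ and $\alpha=\beta+\omega\lambda$. Take a realization of $C$ attaining $\ell_0$, scale it so that $\delta+r_v=\sin\alpha-b$, and extend it to $G$. By (11), case (i) of Lemma 3 applies. Combining (11), (12) and (14) gives

$$0<KY-X\le\frac{\sin\alpha\cos\alpha}{A},\qquad p\ge\sin\alpha.$$

Thus $\alpha<\pi/2$, which forces $\lambda=\ell_0$. We obtain

$$\alpha=\omega(\ell_0+\ell_*)<\frac\pi2,\qquad\rho(G,v)\ge A\tan\alpha. \tag{15}$$

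Together with (10-b), this proves (13). In particular, $4\ell(G,v)<2\pi/\omega=\pi\sqrt{K+8}$. Letting $K$ decrease to $\kappa(G)$ gives (6-b).

For (6-a), by (10-a) and the same limit, it suffices to show that $\beta+\omega\ell_0'<\pi/2$. Suppose otherwise, and now put $\lambda=(\pi/2-\beta)/\omega$. By (15), $\ell_0<\lambda\le\ell_0'$.

Take a realization of $C$ attaining $\ell_0'$, and let $\lambda_1=\min(2,\ell_0')$. Then

$$2r_v^2\le4Y_C-2r_v^2\le\delta^2/\lambda_1.$$

Since $\lambda_1\le2$, this gives $r_v\le\delta/\lambda_1$. Consequently

$$4Y_C\le\frac{\delta^2+2\delta r_v}{\lambda_1}\le\frac{(\delta+r_v)^2}{\lambda_1},$$

so $\ell_0\ge\min(2,\ell_0')$. As $\ell_0<\ell_0'$, we conclude that $\lambda>\ell_0\ge2$.

Scale this realization so that $\delta=1-b$, and extend it to $G$. Case (ii) of Lemma 3 applies, and (11), (12) and (14) give $KY-X\le0$ with $Y>0$. This contradicts $K>\kappa(G)$. ∎

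*D. Stars with Arbitrary Branches*

We now replace the path branches of a TFS network by arbitrary networks. Let $\mathcal S$ consist of a central node $o$ and $n_j\ge1$ copies of each of finitely many networks $G_j$. Each copy is joined to $o$ by one edge at its marked node. We keep the notation $N_j,\kappa_j,R_j$, and put $M=\sum_jn_jN_j$. For a branch with marked node $v$ and for $K>0$, define

$$\mu(K)=\sup\Big\{\sum_i|x_i|^2-KY:\ (x,y)\text{ is a realization with }|x_v|\le1+r_v\Big\}.$$

*Corollary 1*:

Every such star satisfies

$$\kappa(\mathcal S)\le M+\max_j\,(\kappa_j+N_jR_j). \tag{16}$$

If all $n_j\ge2$, then $\kappa(\mathcal S)$ is exactly the least $K$ such that

$$\sum_jn_j\mu_j(K)\le K. \tag{17}$$

*Proof.* Assume (17), and take a realization of $\mathcal S$ with $x_o=0$. By scaling, each copy of $G_j$ contributes at most $\mu_jr^2$ to $\sum|x_i|^2-KY$, for every $r>r_o$. Hence $X-KY\le(\sum_jn_j\mu_j-K)r_o^2\le0$, and $\kappa(\mathcal S)\le K$.

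Conversely, let all $n_j\ge2$ and $K\ge\kappa(\mathcal S)$. The expression defining $\mu$ is convex under translations of $x$, so we may restrict the supremum to $|x_v|=1+r_v$. Attach any such realizations to a center with $x_o=0$ and $r_o=1$, with each $y_v$ opposite to $y_o$. On the $k$-th copy of $G_j$ replace $x_i$ by $x_i\otimes\epsilon_k$, where $\epsilon_1,\dots,\epsilon_{n_j}$ are unit vectors with sum zero. Then $\bar x=0$, and taking suprema in $X\le KY$ gives (17).

Finally, let $K$ be the right side of (16). If $|x_v|\le1+r_v$ on $G_j$, then $|\bar x|\le1+p$. Lemma 1 and (6-b) give

$$\mu_j(K)\le\sup_{p\ge0}\Big[N_j(1+p)^2-\frac{K-\kappa_j}{R_j}p^2\Big]=\frac{N_j(K-\kappa_j)}{K-\kappa_j-N_jR_j}\le\frac{N_jK}{M}.$$

Thus (17) holds, which proves (16). ∎

For a path of $m$ nodes marked at one end, the definition gives

$$\mu^{(m)}=\sup_{r\ge0}\big[(1+r)^2-Kr^2+\mu^{(m-1)}(1+2r)^2\big],\qquad\mu^{(0)}=0.$$

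With $K=\cot^2(\theta/2)$ and $0<m\theta<\pi/2$, the solution is $\mu^{(m)}=\frac12\cot(\theta/2)\tan(m\theta)$. For two branch lengths, equality in (17) becomes

$$n_1\tan(m_1\theta)+n_2\tan(m_2\theta)=2\cot(\theta/2).$$

This is a rearrangement of equation (41) of [2].

*E. Response to a Disturbance at One Node*

For weights with SLEM less than one, the total squared deviation after a unit disturbance at $v$ is

$$\mathcal H_v(W)=\sum_{t\ge0}\|W^te_v-\mathbf 1/N\|^2.$$

The optimal SLEM alone gives the bound $1/(1-s^2)$, which is about $\kappa/4$. Weights adapted to $v$ achieve the square root of this order.

*Corollary 2*:

For every node $v$ of a network with $N\ge2$,

$$\inf_W\mathcal H_v(W)\le\frac\pi4\sqrt{\kappa(G)+8}.$$

*Proof.* Let $R>\pi\sqrt{\kappa(G)+8}$. On pairs $(\xi,\eta)\in\mathbf 1^\perp\times\mathbf R^N$ consider the form

$$\xi^TL\xi+\eta^T(I-L)\eta-(\xi_v+\eta_v)^2/R.$$

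If no weights made it positive definite, the theorem of alternatives would give a realization with $\bar x=0$ and $0<RY\le|x_v+y_v|^2$. This contradicts (6-b).

Choose weights that make the form positive definite, and double them, so that $W=I-2L$. For nonzero $u\perp\mathbf 1$, substituting $\xi=(I-L)u$ and $\eta=Lu$ gives $u^T(I-W^2)u>4u_v^2/R$. Hence the SLEM is less than one. Summing the geometric series gives

$$\mathcal H_v(W)=\max_{0\ne u\perp\mathbf 1}\frac{u_v^2}{u^T(I-W^2)u}<\frac R4.\qquad∎$$

## IV. EXAMPLES AND NUMERICAL VALUES

This section proves the lower bound in (5), evaluates the bounds, and compares optimal weights with rescaled ones.

*Lollipops.* The lollipop $\Lambda(m,q)$ has a path $1,\dots,m$ and $q\ge1$ outer nodes, which form a complete graph together with node $m$. As for the cored stars of [3], put weight $1/2$ on the path and $1/(q+1)$ on the complete graph. Then $L=\sum_{k=1}^ma_ka_k^T+\Pi$. Here $\Pi$ projects onto the zero-sum vectors supported on the outer nodes, and

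$$a_k=\frac{e_k-e_{k+1}}{\sqrt2}\quad(k<m),\qquad a_m=\frac{qe_m-\sum_{i\text{ outer}}e_i}{\sqrt{q(q+1)}}.$$

The vectors $a_k$ are orthogonal to the range of $\Pi$. If their Gram matrix is $I-B$, the SLEM is therefore $\|B\|$.

For $m=1$ we have $B=0$. For $m\ge2$, the matrix $B$ is tridiagonal with zero diagonal. Its off-diagonal entries are $1/2$, except for the last pair, which equal $\sqrt{q/(2q+2)}<1/\sqrt2$. Raising that pair to $1/\sqrt2$ gives a matrix with the positive eigenvector

$$\Big(\sin\tfrac{\pi}{2m},\dots,\sin\tfrac{(m-1)\pi}{2m},\tfrac1{\sqrt2}\Big)$$

and eigenvalue $\cos(\pi/2m)$. By the Perron–Frobenius theorem,

$$\kappa(\Lambda(m,q))\le\cot^2\frac{\pi}{4m}\le\Big(\frac{4m}\pi\Big)^2. \tag{18}$$

*Proof of the lower bound in (5).* Combine $\Lambda(m_1,q_1)$ and $\Lambda(m_2,q_2)$ at their nodes numbered 1. Their paths form one path with $n$ nodes, where $n=m_1+m_2-1$ for a fusion and $n=m_1+m_2$ for a link. On its $k$-th node put $x=2k-1$ and $y=(-1)^k$. On the outer nodes put $y=0$, with $x=0$ at the first end and $x=2n$ at the other. This is a realization with $Y=n$ and $X\ge4n^2q_1q_2/(q_1+q_2)$. Hence

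$$\kappa\ge4n\,\frac{q_1q_2}{q_1+q_2}. \tag{19}$$

Choose $m_i=\max\{1,\lfloor\pi\sqrt{K_i}/4\rfloor\}$ and $q_i=N_i-m_i$. Then $\kappa_i\le K_i$ by (18), and $4n\ge\pi(\sqrt{K_1}+\sqrt{K_2})-12$. In the regime of (5) we have $q_i/N_i\to1$. This completes the proof of Theorem 1. ∎

Table 1 evaluates these formulas for two equal lollipops as $q\to\infty$. The upper bound in the last column applies to both operations.

| $m$ | $\cot^2(\pi/4m)$ | Lower bound, fusion | Lower bound, link | Upper bound |
|---|---|---|---|---|
| 2 | 5.83 | 12 | 16 | 23.4 |
| 5 | 39.86 | 36 | 40 | 43.5 |
| 10 | 161.45 | 76 | 80 | 81.8 |
| 50 | 4052.18 | 396 | 400 | 400.4 |

Table 1. Limiting bounds on $\kappa/\nu$ from (4), (18) and (19).

The constant $\pi/4$ in Corollary 2 is also best possible. For any $W$ with SLEM less than one, $(I-W)^{-1}\preceq2(I-W^2)^{-1}$ on $\mathbf 1^\perp$. A scalar realization satisfies $x^T(I-W)x=y^T(I-W)y\le2Y$. The Cauchy–Schwarz inequality therefore gives $\mathcal H_v(W)\ge(x_v-\bar x)^2/(4Y)$. Restrict the realization above to one lollipop, and let $v$ be its node 1. As $q\to\infty$, this lower bound tends to $(2m-1)^2/(4m)>m-1$, while $\frac\pi4\sqrt\kappa\le m$ by (18).

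*Keeping the old weights.* A star with one center and $N-1\ge2$ leaves has $\kappa=N$, attained by equal weights. Fuse two such stars at a leaf, and keep a constant weight $w_i>0$ on each. The largest eigenvalue of $L$ is at least $N\max w_i$. The vector equal to $\pm1$ on the two sides and to $0$ on the shared node has Rayleigh quotient at most $\max w_i/(N-1)$. The resulting time is therefore at least $N(N-1)$. Theorem 1 guarantees at most $2N+\pi N\sqrt{N+8}$ after optimization, without using the shape of the parts.

## V. CONCLUSION

The sizes and optimal rates of two networks suffice to bound the optimal rate of their fusion. The leading constant is $\pi$, and lollipops attain it asymptotically. The proof works in the dual problem, so the weights themselves must still be computed from the SDP.

We do not claim that the shift $8$ under the square roots is optimal. Nor do we claim that (4) is asymptotically exact when a size $N_i$ is only comparable to $\sqrt{\kappa_1+\kappa_2}$, as happens for two paths. The lollipops suggest that (6-b) may hold with $R=2\pi/\arccos s(G)$, which would make the fourth and fifth columns of Table 1 equal. We leave this open.

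## APPENDIX A

### AN INEQUALITY FOR INTERVALS ON A BRIDGELESS NETWORK

*Lemma 4*:

Assign an interval $[B_i,T_i]\subset[0,\infty)$ to each node of a bridgeless network, so that the intervals of adjacent nodes intersect. Let $0\le b<a$, and suppose that $T_v=a$ and $B_w\le b$ for some nodes $v,w$. If $\lambda\ge1$ and $\sum_i(T_i-B_i)^2\le(a-b)^2/\lambda$, then

$$2\sum_i(T_i^2+B_i^2)\ge(2\lambda-1)(a+b)^2-(a-b)^2.$$

*Proof.* Put $\gamma=\lambda(a+b)/(a-b)\ge1$ and $g=\gamma+1/2$. Define

$$c(B,T)=\tfrac12(T^2+B^2)+\tfrac12\gamma^2(T-B)^2,\qquad c_i=c(B_i,T_i).$$

It suffices to prove

$$\sum_ic_i\ge g(a^2-b^2)-a^2. \tag{A-1}$$

Indeed, the right side equals $\lambda(a+b)^2-(a^2+b^2)/2$, and the terms containing $\gamma^2$ on the left add up to at most $\lambda(a+b)^2/2$.

With $S=T+B$ and $D=T-B$, direct expansion gives

$$c+T^2-g(T^2-B^2)=\tfrac12\big[(S-\gamma D)^2+D^2\big]\ge0, \tag{A-2}$$

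$$2c-B^2-g(T^2-B^2)=(S/2-\gamma D)^2+D^2/4\ge0. \tag{A-3}$$

By (A-2), $c_v\ge g(a^2-B_v^2)-a^2$. This proves (A-1) if $w=v$.

Otherwise, consider the chain of blocks from $v$ to $w$. With their entry nodes removed, these blocks are disjoint and do not contain $v$. Hence (A-1) follows by telescoping once we show the following. If a block is entered at $u$ and left at $u'\ne u$, and $P=B_u$, then

$$\sum_{i\text{ in the block},\ i\ne u}c_i\ge g(P^2-B_{u'}^2). \tag{A-4}$$

Suppose first that $u$ and $u'$ are not adjacent. They are joined by two internally disjoint paths, each with at least one inner node. Let $z_1,\dots,z_n$ be the inner nodes of one path. Then $T_{z_1}\ge P$, $T_{z_{k+1}}\ge B_{z_k}$ and $T_{u'}\ge B_{z_n}$. Summing (A-3) gives

$$2\sum_kc_{z_k}\ge gP^2-(g-1)B_{z_n}^2\ge gP^2-(g-1)T_{u'}^2.$$

The two paths together therefore contribute at least $gP^2-(g-1)T_{u'}^2$. By (A-2), $c_{u'}\ge(g-1)T_{u'}^2-gB_{u'}^2$. Adding these bounds gives (A-4).

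Suppose next that $u$ and $u'$ are adjacent. We may assume that $B:=B_{u'}<P$, since otherwise (A-4) is trivial. The node $u$ has another neighbor $z$ in the block, and $T_z,T_{u'}\ge P$. Minimizing $c_z$ over $B_z$ gives

$$c_z\ge P^2-\frac{P^2}{2(1+\gamma^2)}.$$

Also $c_{u'}\ge c(B,P)$. Apply (A-2) with $T=P$, and note that $2P=(S-\gamma D)+(1+\gamma)D$. By the Cauchy–Schwarz inequality,

$$c(B,P)+P^2-g(P^2-B^2)\ge\frac{2P^2}{1+(1+\gamma)^2}\ge\frac{P^2}{2(1+\gamma^2)}.$$

Adding the last two displays gives (A-4). ∎

## APPENDIX B

### PROOF OF LEMMA 3

Put

$$S=a+b,\qquad d=a-b,\qquad z=\zeta\lambda=\frac{\alpha-\beta}2\le\frac\pi4,\qquad\tau=\frac{\tan z}{\tan\zeta},\qquad Z=\sum_i(t_i^2+r_i^2).$$

The left side of (12) is $(K+1)Y_C-Z$. Denote its right side by $V$. The sum-to-product formulas give

$$4V=d^2\cot\zeta\cot z-\tau S^2.$$

Write $\cot u=1/u-u\varphi(u)$, where $\varphi(u)=\sum_{k\ge1}2/(k^2\pi^2-u^2)$. On $(0,\pi/4]$ we have

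$$0<\varphi(u)\le\sigma:=\frac{16}{\pi^2}-\frac4\pi<0.35.$$

Since $\zeta\le1/3$, it follows that $\cot\zeta\cot z\ge(K+8-\sigma)/\lambda-\sigma\lambda$. Therefore

$$4V\ge\frac{(K+1)d^2}{\lambda}-U,\qquad\text{where}\quad U=\tau S^2+\Big(\sigma\lambda-\frac{7-\sigma}\lambda\Big)d^2. \tag{B-1}$$

We also have $\tau\le4\lambda/\pi$, because $\tan z\le4z/\pi$ and $\tan\zeta\ge\zeta$. This yields the implication

$$k\ge\tfrac{16}9\ \text{ and }\ k\lambda-1\ge\tau\quad\Longrightarrow\quad(k\lambda-1)S^2-d^2\ge U. \tag{B-2}$$

Indeed, since $S\ge d$, the difference of the two sides is at least

$$\Big[\Big(k-\frac{16}{\pi^2}\Big)\lambda+\frac{7-\sigma}\lambda-2\Big]d^2.$$

This is nonnegative by the arithmetic–geometric mean inequality, as $(k-16/\pi^2)(7-\sigma)>0.156\times6.65>1$.

To use Lemma 4, map the intervals $[t_i-r_i,t_i+r_i]$ by the nearest-point projection onto $[0,a]$. Adjacent intervals still intersect, and neither lengths nor absolute values of endpoints increase. The images $[B_i,T_i]$ thus satisfy $2\sum(T_i^2+B_i^2)\le4Z$. In both cases of the lemma, $T_v=a$ and some $B_w\le b$.

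*Case (i).* By (B-1), it suffices to show that $4Z\ge U$.

Let $\lambda\le1$. Convexity of the tangent gives $\tau\le\lambda$, so $U\le\lambda S^2-6d^2$. From $2t_v=S+d-2r_v$ and $2r_v\le d/\sqrt\lambda$ we get

$$\sqrt\lambda\,S\le\sqrt\lambda\,(2t_v)+(1-\sqrt\lambda)\,d.$$

Hence $\lambda S^2\le\max(4t_v^2,d^2)\le4Z+d^2$, and $4Z\ge U$.

Let $\lambda>1$. Then $\tau\le2\lambda-1$. For $\lambda\ge2$ this follows from $\tau\le4\lambda/\pi$. On $[1,2]$ it follows from convexity, since $\tan(\zeta\lambda)/\tan\zeta$ takes the values $1$ and $2/(1-\tan^2\zeta)<3$ at the endpoints. Lemma 4 and (B-2) with $k=2$ now give

$$4Z\ge(2\lambda-1)S^2-d^2\ge U.$$

*Case (ii).* Put $Y'=Y_C-r_v^2/2$. This is positive, since otherwise all $r_i=0$ and all $t_i=a>b$. Let $h=Y_C/Y'\in[1,2]$. The projected interval at $v$ has length at most $r_v$, so

$$\sum_i(T_i-B_i)^2\le4Y_C-3r_v^2=2(3-h)Y'\le\frac9{8h}\,4Y'\le\frac{9d^2}{8h\lambda}.$$

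Apply Lemma 4 with $8h\lambda/9\ge1$ in place of $\lambda$. Since $\lambda\ge2$, we have $16\lambda/9-1\ge23\lambda/18>4\lambda/\pi\ge\tau$, so (B-2) applies with $k=16/9$. Thus

$$4Z\ge\Big(\frac{16h\lambda}9-1\Big)S^2-d^2\ge h\Big[\Big(\frac{16\lambda}9-1\Big)S^2-d^2\Big]\ge hU.$$

Finally, $V\le0$ because $\alpha=\pi/2$. By (B-1),

$$4(K+1)Y_C-4Z\le h\Big[\frac{(K+1)d^2}\lambda-U\Big]\le4hV\le4V.\qquad∎$$

## REFERENCES

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, pp. 65–78, 2004.

[2] S. Jafarizadeh, "Fastest distributed consensus problem on fusion of two star networks," arXiv:1003.3543, 2010.

[3] S. Jafarizadeh and A. Jamalipour, "Weight optimization for distributed average consensus algorithm in symmetric, CCS & KCS star networks," arXiv:1001.4278, 2010.

[4] S. Jafarizadeh and A. Jamalipour, "Fastest distributed consensus problem on branches of an arbitrary connected sensor network," arXiv:1004.5094, 2010.

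[5] S. Jafarizadeh and A. Jamalipour, "A solution to fastest distributed consensus problem for generic star & K-cored star networks," arXiv:1201.4480, 2012.

[6] R. Moghadam and S. Kandel, "Effect of graph gluing on consensus in networked multi-agent systems," arXiv:2605.10558, 2026.

[7] R. I. Oliveira and Y. Peres, "Random walks on graphs: new bounds on hitting, meeting, coalescing and returning," arXiv:1807.06858, 2018.

[8] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[9] J. Sun, S. Boyd, L. Xiao and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Review*, vol. 48, pp. 681–699, 2006.

[10] F. Göring, C. Helmberg and S. Reiss, "On minimizing the spectral width of graph Laplacians and associated graph realizations," *SIAM Journal on Optimization*, vol. 23, 2013.
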